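# RESAMPLING: CONSISTENCY WITHOUT EXCEPTIONAL SETS

Claude

*Autonomous unpublished manuscript*

Putter and van Zwet (1996) gave general conditions under which a substitution estimator $\tau_N(\hat P_N)$ of continuous functionals $\tau_N(P)$, such as the bootstrap, is consistent outside a set of the first category. We determine when this set can be removed. Consider a complete separable model with a $\sqrt N$-Hellinger-consistent estimator and contiguous local alternatives. Restrict it to the closure of the set where substitution can err by more than $\varepsilon$, and repeat transfinitely. If nothing remains, whatever $\varepsilon$, then a scheme of pretests makes substitution consistent at every $P$. Otherwise no estimator is consistent on the whole model. A second necessary and sufficient condition covers the law of any statistic in any Borel family of densities on $\mathbb R^d$.

We also ask whether the repair can be automatic. In any model, one resampling distribution makes the bootstrap consistent for each of countably many given statistics, at every $P$ where that statistic has a limit law. Without limit laws, no Borel rule finds a consistent estimator whenever one exists, even in the normal location model with a single exceptional point.

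## 1. Substitution estimators and their exceptional sets.

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $P$ in a model $\mathscr P$. For each $N$, let $\tau_N$ map $\mathscr P$ into a separable metric space $(\mathscr R,r)$. By truncating the metric we may take $r\le1$. An estimator $T$ based on $X_1,\ldots,X_N$ has risk

$$R_N(T,P)=E_P\,r(T,\tau_N(P)).\tag{1.1}$$

Thus $T_N$ is consistent at $P$ if $R_N(T_N,P)\to0$. We call the sequence $\tau_N$ *estimable* if some $T_N$ is consistent at every $P\in\mathscr P$. A *substitution estimator* has the form $\tau_N(\hat P_N)$, where $\hat P_N$ takes values in $\mathscr P$. Hellinger distance is denoted by $H$, and the distance to the empty set is infinite.

Putter and van Zwet (1996), cited below as PvZ, proved that for continuous $\tau_N$ substitution is consistent outside a set of the first category in two situations. In one, $\tau_N$ converges pointwise and $\hat P_N$ is consistent. In the other, $\tau_N$ is estimable and $H(\hat P_N,P)=O_P(N^{-1/2})$. They removed the exceptional set by hand in several examples, and concluded that doing so takes detailed knowledge of the problem. They also showed how to put any consistent estimator into substitution form, provided one already has such an estimator.

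Three questions remain. Which sequences are estimable? How does one pass from $\tau_N$ to a $\hat P_N$ that works everywhere? Can this be done automatically?

We start with models of parametric type. For $P\in F\subset\mathscr P$, define

$$\omega(P,F)=\sup_{C>0}\ \limsup_{N\to\infty}\ \sup\big\{r(\tau_N(Q),\tau_N(P)):Q\in F,\ H(Q,P)\le CN^{-1/2}\big\}.\tag{1.2}$$

This is the largest asymptotic error at $P$ that can result from substituting a $\sqrt N$-consistent estimator confined to $F$. It increases with $F$ and depends only on the part of $F$ near $P$. For closed $F$, let $D_\varepsilon(F)$ be the closure of $\{P\in F:\omega(P,F)>\varepsilon\}$.

A natural repair is to test whether $P\in D_\varepsilon(\mathscr P)$ and, if so, to estimate $P$ within that set. The smaller model may have exceptional points of its own, so we iterate:

$$\mathscr P_\varepsilon^0=\mathscr P,\qquad \mathscr P_\varepsilon^{\alpha+1}=D_\varepsilon(\mathscr P_\varepsilon^\alpha),\qquad \mathscr P_\varepsilon^\lambda=\bigcap_{\alpha<\lambda}\mathscr P_\varepsilon^\alpha\ \text{ for limit ordinals }\lambda.\tag{1.3}$$

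In a separable metric space, a decreasing transfinite sequence of closed sets is constant from some countable ordinal onward [Kechris (1995), Theorem 6.9]. We write $\mathscr P_\varepsilon^\infty$ for the final set in (1.3).

THEOREM 1.1. *Assume that:*

(i) *$(\mathscr P,H)$ is separable and topologically complete, and each $\tau_N$ is continuous.*

(ii) *Some estimator $\tilde P_N$ with values in $\mathscr P$ satisfies $H(\tilde P_N,P)=O_P(N^{-1/2})$ for every $P\in\mathscr P$.*

(iii) *If $P,Q_N\in\mathscr P$ and $H(Q_N,P)=O(N^{-1/2})$, then $Q_N^N$ is contiguous to $P^N$.*

*Then the following are equivalent:*

(a) *The sequence $\tau_N$ is estimable.*

(b) *$\mathscr P_\varepsilon^\infty$ is empty for every $\varepsilon>0$.*

(c) *For every $\varepsilon>0$, $\mathscr P$ is a countable union of closed sets $F$ such that $\omega(P,F)\le\varepsilon$ for all $P\in F$.*

(d) *Some substitution estimator is consistent at every $P\in\mathscr P$.*

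The estimator in (d) is built as follows. For each $j\ge1$, list the sets $F_{j1},F_{j2},\ldots$ given by (c) for $\varepsilon=2^{-j}$. The proof shows how to read them off from (1.3). Fix $\delta_N\to0$ with $N^{1/2}\delta_N\to\infty$.

1. For each $j\le N$, take the first set $F$ in the $j$th list with $H(\tilde P_N,F)\le\delta_N$.
2. Choose $\hat P_{Nj}\in F$ with $H(\hat P_{Nj},\tilde P_N)<H(\tilde P_N,F)+N^{-1/2}$.
3. Put $\hat P_N=\hat P_{NJ}$, where $J$ is the largest $j\le N$ such that

$$r\big(\tau_N(\hat P_{Ni}),\tau_N(\hat P_{N,i+1})\big)\le2^{1-i}\quad\text{for all }i<j.\tag{1.4}$$

In step 2, and in similar choices later, we take the first suitable member of a fixed countable dense subset. This makes the choice measurable.

Neither criterion (b) nor the construction uses a consistent estimator of $\tau_N(P)$. The theorem says that, under its assumptions, pretesting succeeds whenever any method does. It also shows that for an estimable sequence each set $\{P:\omega(P,\mathscr P)>\varepsilon\}$ is nowhere dense. The converse needs this stronger form of the conclusion of PvZ: an exceptional set of the first category in every closed submodel does not imply estimability (Example 3.2).

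The conditions on the model hold for a family that is parametrized homeomorphically by an open subset of $\mathbb R^k$, is differentiable in quadratic mean with nonsingular information, and has a $\sqrt N$-consistent estimator of the parameter.

Our second theorem does without (ii) and (iii). Let $\Pi_0$ be the topology of Le Cam and Schwartz (1960). It is the weakest topology on $\mathscr P$ that makes $P\mapsto E_Pg(X_1,\ldots,X_n)$ continuous for all $n$ and all bounded measurable $g$, and it is contained in the Hellinger topology.

Given a topology $\Pi\supset\Pi_0$, consider the following game, starting from $F_0=\mathscr P$. In round $j$, Nature names a number $\varepsilon_j>0$ and a nonempty $\Pi$-closed set $K_j\subset F_{j-1}$. The statistician replies with a nonempty, relatively $\Pi$-open subset $U_j$ of $K_j$, and $F_j$ is the $\Pi_0$-closure of $U_j$. The statistician *survives round $k$* if, for every sufficiently large $N$, there is an estimator $T$ with

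$$\sup_{P\in U_j}R_N(T,P)\le\varepsilon_j,\qquad j=1,\ldots,k.\tag{1.5}$$

THEOREM 1.2. *Assume that:*

(i) *$\Pi\supset\Pi_0$ is a separable, completely metrizable topology on $\mathscr P$.*

(ii) *Each $\tau_N$ is $\Pi_0$-continuous.*

*Then exactly one of the following holds:*

(a) *The statistician has a strategy that survives all rounds, and some substitution estimator is consistent at every $P\in\mathscr P$.*

(b) *Nature has a strategy that defeats the statistician in finitely many rounds, and $\tau_N$ is not estimable.*

In this setting, therefore, every impossibility of consistent estimation can be proved by finitely many applications of the category theorem, followed by a lower bound for the finite sample problems (1.5).

We turn to the third question. For convergent sequences, the exceptional set can be removed without being located.

THEOREM 1.3. *Let $\mathscr P$ be any model, and let countably many sequences $\tau_N$ be given. Assume that for each sequence there are a separable pseudometric $p$ on $\mathscr P$, an estimator $\tilde P_N$ and positive numbers $\delta_N\to0$ such that:*

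(i) *Each $\tau_N$ is $p$-continuous.*

(ii) *$P^N(p(\tilde P_N,P)\le\delta_N)\to1$ for every $P\in\mathscr P$.*

*Then there is a single estimator $\hat P_N$ with values in $\mathscr P$ such that, for each of the sequences and every $P$ at which it has a limit $\tau(P)$,*

$$\sup_{M\ge1}r\big(\tau_M(\hat P_N),\tau_M(P)\big)\to_P0.\tag{1.6}$$

*Suppose also that $\mathscr R$ is complete, that $r(\tau_N(P),\tau(P))=O(N^{-a})$ for a rational $a>0$, and that there are $L,\eta>0$ for which*

$$r(\tau(Q),\tau(P))\le L\,p(Q,P)\tag{1.7}$$

*whenever $\tau(Q)$ exists and $p(Q,P)+r(\tau(Q),\tau(P))<\eta$. Then*

$$r\big(\tau_N(\hat P_N),\tau_N(P)\big)=O_P(N^{-a}+\delta_N).\tag{1.8}$$

Condition (1.7) allows $\tau$ to jump at $P$, and the rate $N^{-a}$ is needed only at $P$ itself. PvZ proposed searching, problem by problem, for a topology in which the $\tau_N$ are equicontinuous and $P$ can be estimated consistently. By (1.6), this search always succeeds for convergent sequences satisfying (i) and (ii).

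Without convergence, no automatic method exists. Let $P_\theta=\mathscr N(\theta,1)$ for $\theta\in\mathbb R$. For a real sequence $c=(c_N)$, define the Hodges type estimator

$$\hat\theta_N^c=\begin{cases}c_N,&\text{if }|\bar X_N-c_N|\le N^{-1/2},\\ \bar X_N,&\text{otherwise.}\end{cases}\tag{1.9}$$

Let $\tau_N^c(\theta)$ be the law of $N^{1/2}(\hat\theta_N^c-\theta)$ under $P_\theta$, and let $r$ be Lévy's metric. A *Borel rule* is a sequence of jointly Borel measurable functions $\Psi_N(c,X_1,\ldots,X_N)$ with values in $\mathscr R$. Such a rule is told the definition of the statistic at all sample sizes.

THEOREM 1.4. *For every Borel rule there are a sequence $c$ and a point $\theta^*$ with the following properties:*

(a) *At every $\theta\ne\theta^*$, $\tau_N^c(\theta)\to\mathscr N(0,1)$ and the parametric bootstrap $\tau_N^c(\bar X_N)$ is consistent.*

(b) *If $\bar X_N$ is replaced by $\theta^*$ whenever $|\bar X_N-\theta^*|\le N^{-1/4}$, this bootstrap is consistent at every $\theta$.*

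(c) *$\Psi_N(c,X_1,\ldots,X_N)$ is not consistent at $\theta^*$.*

Each of these problems is solved by one pretest, yet no rule that is measurable in the statistic solves them all. In this precise sense the structural knowledge that PvZ asked for is indispensable.

For a functional or hypothesis that does not depend on $N$, the existence of consistent procedures was studied by Le Cam and Schwartz (1960), Dembo and Peres (1994) and, recently, Boeken, Skapinakis, Genin and Mooij (2026). From this line of work we borrow the device of selecting the first acceptable closed set in a list. For a fixed target, errors can be reduced by repeating a procedure on many blocks of data. This is not possible for $\tau_N(P)$, whose estimation may need all $N$ observations. Wu and Santhanam (2020) related eventual almost sure prediction to increasing unions of uniformly solvable submodels. The iteration (1.3) is modeled on Baire's characterization of functions of the first class and on the oscillation rank [see Kechris and Louveau (1990)]. The comparison (1.4) follows an idea of Lepskii (1990).

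Section 2 applies the results to the bootstrap, and Section 3 contains examples. The four theorems are proved in Sections 4–7.

## 2. The bootstrap.

Let $\tau_N(P)$ be the law of a random element $Y_N=y_N(X_1,\ldots,X_N;P)$ of a separable metric space, and let $r$ metrize the weak topology. Then $\tau_N(\hat P_N)$ is the bootstrap with resampling distribution $\hat P_N$. We call $Y_N$ a *statistic* if $y_N$ does not depend on $P$.

For locally asymptotically normal models, Beran (1997) characterized the points at which the ordinary parametric bootstrap converges correctly. Repairs for particular kinds of failure appear in PvZ, Andrews (2000), Fang and Santos (2019) and Tuvaandorj (2026), among many others. Theorem 1.1 answers the complementary question of whether any repair exists. It requires no limit law and no special form of $Y_N$.

For a statistic, assumption (ii) of Theorem 1.2 always holds, since $P\mapsto E_Pf(Y_N)$ is $\Pi_0$-continuous for bounded continuous $f$. The densities on $\mathbb R^d$ form a complete separable space under $H$. Every Borel subset of such a space carries a finer topology that is separable and completely metrizable [Kechris (1995), Theorem 13.1]. Hence Theorem 1.2 applies to every statistic in every Borel family of densities on $\mathbb R^d$.

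Theorem 1.3 has the following consequence, which is proved in Section 6.

COROLLARY 2.1. *Let $\mathscr P$ be any model, and let countably many sequences $Y_N$ be given. Assume that each is either a sequence of statistics or a real root $a_N(\hat\theta_N-\theta(P))$, with constants $a_N\to\infty$, that is bounded in probability under every $P\in\mathscr P$. Then one resampling distribution with values in $\mathscr P$ makes the bootstrap consistent for each sequence at every $P$ where that sequence has a limit law.*

The usual general remedy for bootstrap failure is to resample $M=o(N)$ observations [Politis and Romano (1994); Bickel, Götze and van Zwet (1997)]. When all the limits exist throughout $\mathscr P$, the plain consistency in Corollary 2.1 can also be obtained by combining subsampling with Theorem 1.3 of PvZ. Our Theorem 1.3 gives in addition consistency for all resample sizes at once, and the rate (1.8), in which no smaller sample size appears.

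All these statements concern fixed $P$. Pretests can behave poorly near the sets being tested [see Samworth (2003)], and we make no claim of uniformity in $P$ or of computational efficiency.

## 3. Examples.

In normal location models we identify $P_\theta$ with $\theta$. Hellinger distance may then be replaced by Euclidean distance in (1.2).

EXAMPLE 3.1 (The largest of $d$ means). Let $\theta\in\mathbb R^d$ be the mean of $P$, with $d\ge2$, let $r$ be Lévy's metric, and put

$$Y_N=N^{1/2}\big(\max_i\bar X_{Ni}-\max_i\theta_i\big).$$

First take $P_\theta=\mathscr N(\theta,I)$. Let $S_k$ be the set of $\theta$ with at least $k$ maximal coordinates, and let $G_k$ be the law of the maximum of $k$ independent standard normal variables.

Near a point $\theta\in S_k\setminus S_{k+1}$, $\tau_N$ tends to $G_k$ uniformly on $S_k$, so $\omega(\theta,S_k)=0$. If $\theta$ has exactly $m>k$ maximal coordinates, lower one of them by $CN^{-1/2}$. The new point is still in $S_k$, and letting $C\to\infty$ gives $\omega(\theta,S_k)\ge r(G_m,G_{m-1})>0$. Hence $D_\varepsilon(S_k)=S_{k+1}$ for small $\varepsilon$, and (1.3) reaches the empty set in $d$ steps.

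Now let $\mathscr P$ consist of all distributions with finite fourth moments and nonsingular covariance matrix. Take a convergence determining sequence of continuous functions $f_i$ with $|f_i|\le1$. Let $p(P,Q)$ be $\sum2^{-i}|E_Pf_i-E_Qf_i|$ plus the Euclidean distances between the means and between the covariance matrices. Each $\tau_N$ is $p$-continuous. An approximate minimum distance fit to the empirical distribution satisfies (ii) of Theorem 1.3 with $\delta_N=N^{-1/2}\log(N+1)$. Chebyshev's inequality and the multivariate Berry–Esseen theorem [Sazonov (1968)] give $a=1/2$.

For $Q$ near $P$, the maximal coordinates of the mean of $Q$ form a subset of those of $P$. If the subset is proper, $\tau(Q)$ is bounded away from $\tau(P)$. Otherwise (1.7) holds, because nonsingular normal laws are locally Lipschitz in the covariance matrix, in total variation. The bootstrap of Theorem 1.3 therefore has error $O_P(N^{-1/2}\log N)$ at every $P$, although it was never told that ties matter. The usual bound $M^{-1/2}+(M/N)^{1/2}$ for resampling $M$ observations is at best of order $N^{-1/4}$.

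EXAMPLE 3.2 (Two problems with the same exceptional set). Let $P_\theta=\mathscr N(\theta,1)$. Let $q_1,q_2,\ldots$ enumerate the rationals, and let $j(N)$ take each positive integer value infinitely often. With $u_N(\theta)=N^{1/2}|\theta-q_{j(N)}|$, define

$$\tau_N'(\theta)=\frac{\min\{1,u_N(\theta)\}}{j(N)},\qquad \tau_N''(\theta)=\min\Big\{1,\frac{u_N(\theta)}{j(N)}\Big\}.$$

Both functions change by at most $C/j(N)$ over a distance $CN^{-1/2}$. Along the sample sizes with $j(N)=j$, both are eventually constant near any $\theta\ne q_j$. Thus $\omega(\theta,\mathbb R)=0$ for irrational $\theta$, and in both problems substitution of $\bar X_N$ fails exactly at the rationals.

For $\tau_N'$ we have $\omega(q_j,\mathbb R)=1/j$. So $\mathscr P^1_\varepsilon$ is finite and $\mathscr P^2_\varepsilon$ is empty, and the failure can be repaired.

For $\tau_N''$ we have $\omega(q_j,\mathbb R)=1$. So $\mathscr P_\varepsilon^\infty=\mathbb R$ for $\varepsilon<1$, and this sequence is not estimable. Yet for every closed $K$, the set $\{\theta\in K:\omega(\theta,K)>0\}$ consists of rationals that are not isolated in $K$, and is therefore of the first category in $K$.

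The sequence $\tau_N''$ also shows that the game of Theorem 1.2 cannot be cut to one round. In round 1 the statistician can choose either an isolated point of $K_1$ or an open part of $K_1$ bounded away from $q_1,\ldots,q_m$, where $m>1/\varepsilon_1$. In the latter case (1.5) holds with $T=1$ if $j(N)\le m$ and $T=\tau_N''(\bar X_N)$ otherwise.

EXAMPLE 3.3 (Long iterations). In the same model, let $K$ be a nonempty countable compact set. Consider the countably many pairs $(q,F)$ in which $F$ is $\mathbb R$, $K$ or an iterated Cantor–Bendixson derivative of $K$, and $q\in K$ is a nonisolated point of $F$. Let $(q_N,F_N)$ run through each pair infinitely often. Choose $q_N'\in F_N$ with $0<|q_N'-q_N|\le N^{-1/2}$, and put

$$\tau_N(\theta)=\big(1-|\theta-q_N|/|q_N'-q_N|\big)^+.$$

Then $\omega(q,F)=1$ for each pair, whereas $\omega(\theta,F)=0$ if $\theta\notin K$ or $\theta$ is isolated in $F$. For $\varepsilon<1$, (1.3) yields first $K$ and then its successive derivatives. Hence the sequence is estimable, and a suitable choice of $K$ makes the iteration longer than any given countable ordinal.

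## 4. Proof of Theorem 1.1.

LEMMA 4.1. *If $\tau_N$ is continuous for a topology containing $\Pi_0$, then so is $R_N(T,\cdot)$ for every estimator $T$.*

PROOF. Fix $P$ and put $g=r(T,\tau_N(P))$, which is bounded and measurable. Then

$$|R_N(T,Q)-R_N(T,P)|\le r(\tau_N(Q),\tau_N(P))+|E_Qg-E_Pg|.\qquad\square$$

PROOF OF THEOREM 1.1. Clearly (d) implies (a).

*(a) implies (c).* Let $T_N$ be consistent on $\mathscr P$. The sets

$$F_k=\{P:R_N(T_N,P)\le\varepsilon\text{ for all }N\ge k\}$$

cover $\mathscr P$ and are closed by Lemma 4.1. Let $P,Q_N\in F_k$ with $H(Q_N,P)=O(N^{-1/2})$. For $N\ge k$,

$$r(\tau_N(Q_N),\tau_N(P))\le R_N(T_N,Q_N)+E_{Q_N}r(T_N,\tau_N(P))\le\varepsilon+E_{Q_N}r(T_N,\tau_N(P)).$$

The last integrand is bounded and tends to zero in $P^N$-probability. By (iii), its expectation under $Q_N^N$ tends to zero. Hence $\omega(P,F_k)\le\varepsilon$.

*(c) implies (b).* Suppose that $K=\mathscr P_\varepsilon^\infty$ is nonempty. It is closed, and hence topologically complete. By the category theorem, one of the sets $F$ in (c) contains a nonempty relatively open subset $U$ of $K$. For $P\in U$,

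$$\omega(P,K)=\omega(P,U)\le\omega(P,F)\le\varepsilon.$$

Since $U$ is open in $K$, it is disjoint from $D_\varepsilon(K)$. This contradicts $D_\varepsilon(K)=K$.

*(b) implies (c).* The iteration reaches the empty set at a countable ordinal $\beta$. Every $P$ lies in $\mathscr P_\varepsilon^\alpha\setminus\mathscr P_\varepsilon^{\alpha+1}$ for some $\alpha<\beta$. Hence $\mathscr P$ is covered by the countably many closed sets

$$F=\{P\in\mathscr P_\varepsilon^\alpha:H(P,\mathscr P_\varepsilon^{\alpha+1})\ge1/m\},\qquad\alpha<\beta,\quad m=1,2,\ldots.$$

For $P$ in such a set, $\omega(P,F)\le\omega(P,\mathscr P_\varepsilon^\alpha)\le\varepsilon$.

*(c) implies (d).* We use the estimator described after the theorem. Fix $P$ and $j$, and let $F$ be the first set in the $j$th list that contains $P$. The finitely many earlier sets are at positive distance from $P$, whereas

$$H(\tilde P_N,F)\le H(\tilde P_N,P)=o_P(\delta_N).$$

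So step 1 selects $F$ with probability tending to one. On that event $\hat P_{Nj}\in F$ and

$$H(\hat P_{Nj},P)\le2H(\tilde P_N,P)+N^{-1/2}=O_P(N^{-1/2}).$$

Since $\omega(P,F)\le2^{-j}$, it follows that for each fixed $j$,

$$P^N\Big(r\big(\tau_N(\hat P_{Nj}),\tau_N(P)\big)\le\tfrac43\,2^{-j}\Big)\to1.\tag{4.1}$$

Suppose that $N\ge j$ and the events in (4.1) occur for the indices $1,\ldots,j$. Then (1.4) holds, because $\frac43(2^{-i}+2^{-i-1})=2^{1-i}$. Hence $J\ge j$ and

$$r\big(\tau_N(\hat P_N),\tau_N(P)\big)\le\tfrac43\,2^{-j}+\sum_{i\ge j}2^{1-i}\le6\cdot2^{-j}.$$

For every $j$ this bound holds with probability tending to one, which proves (d). $\square$

## 5. Proof of Theorem 1.2.

From a surviving strategy we shall build a tree of submodels, each with its own estimators. Small blocks of data then vote on which of these estimators to trust. We first need two standard facts.

LEMMA 5.1. *For $i\ge1$, let $g_i$ be a measurable function of $n_i$ observations with $|g_i|\le1$. Write $v(P)=(E_Pg_i)_{i\ge1}$ and $\|v\|=\sum2^{-i}|v_i|$. There are estimators $V_N$ and positive numbers $\eta_N\to0$ such that $P^N(\|V_N-v(P)\|>\eta_N)\to0$ for every $P$.*

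PROOF. Let $V_{Ni}$ be the average of $g_i$ over $\lfloor N/n_i\rfloor$ disjoint blocks, or $0$ if $N<n_i$. Define $\eta_N$ by

$$\eta_N^2=\sum_i2^{-i}\min\{1,\lfloor N/n_i\rfloor^{-1/2}\}.$$

Then $E_P\|V_N-v(P)\|\le\eta_N^2\to0$, and Markov's inequality applies. $\square$

LEMMA 5.2. *Under assumption* (i) *of Theorem 1.2, every $\Pi_0$-closed set $F$ has a test whose acceptance probability tends to $1$ for $P\in F$ and to $0$ for $P\notin F$.*

PROOF. The complement of $F$ is a union of basic $\Pi_0$-open sets, each defined by finitely many functions $g$. These sets are $\Pi$-open and $\Pi$ has a countable base, so countably many of them suffice. Apply Lemma 5.1 to the functions involved, after scaling. Then $\inf_{Q\in F}\|v(P)-v(Q)\|>0$ for every $P\notin F$. Accept if $\inf_{Q\in F}\|V_N-v(Q)\|\le\eta_N$. $\square$

For a sequence $s$ of positive integers, let $s|j$ be its initial segment of length $j$. If $s$ is finite, $|s|$ is its length and $sk$ is $s$ followed by $k$.

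LEMMA 5.3. *Suppose that the assumptions of Theorem 1.2 hold and the statistician has a surviving strategy. Then there are $\Pi_0$-closed sets $F_s$, indexed by finite sequences, with $F_\emptyset=\mathscr P$ and $F_s=\bigcup_kF_{sk}$. Moreover, for each $s$ there are an integer $n_s$ and estimators $T_{N,s}$ such that*

$$R_N(T_{N,s},P)\le1/j\quad\text{for }N\ge n_s,\ 1\le j\le|s|,\ P\in F_{s|j}.\tag{5.1}$$

PROOF. We attach to each $s$ a play of $|s|$ rounds in which $\varepsilon_j=1/j$, the statistician follows the strategy, and the last closure is $F_s$. The empty play is attached to $\emptyset$.

Given the play for $s$, put $K^0=F_s$. As long as $K^\alpha$ is nonempty, let $U^\alpha$ be the strategy's reply if Nature continues that play with $K^\alpha$ and tolerance $1/(|s|+1)$. Put $K^{\alpha+1}=K^\alpha\setminus U^\alpha$, and take intersections at limit ordinals.

The sets $K^\alpha$ are $\Pi$-closed and strictly decreasing, so they become empty at a countable ordinal. Thus countably many sets $U^\alpha$ cover $F_s$. Attach the corresponding one-round continuations to $s1,s2,\ldots$, with repetitions if necessary. The $\Pi_0$-closures $F_{sk}$ of these sets have union $F_s$.

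Survival in the play for $s$ provides $n_s$ and estimators $T_{N,s}$ satisfying (1.5). By (ii) and Lemma 4.1, the risk bounds extend to the $\Pi_0$-closures. This is (5.1). $\square$

PROOF OF THEOREM 1.2. A win for Nature occurs at a finite round, so one of the players has a winning strategy [Gale and Stewart (1953)]. Indeed, if Nature has none, the statistician can always move to a position from which Nature still has none. It remains to show that estimability gives a surviving strategy, and that a surviving strategy gives a consistent substitution estimator.

Suppose that $T_N$ is consistent on $\mathscr P$. Nature's set $K_j$ is the union over $n$ of the $\Pi$-closed sets

$$\{P\in K_j:R_N(T_N,P)\le\varepsilon_j\text{ for all }N\ge n\}.$$

By the category theorem, one of them contains a nonempty relatively open subset $U_j$ of $K_j$. With these replies, (1.5) holds in every round with $T=T_N$.

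Conversely, suppose that there is a surviving strategy, and apply Lemma 5.3. For $P\in\mathscr P$ define an infinite sequence $\sigma=\sigma(P)$ recursively: if $s=\sigma|(j-1)$, then $\sigma_j$ is the least $k$ with $P\in F_{sk}$.

From $m$ observations, define $S\in\{1,\ldots,m\}^m$ in the same way, using the tests of Lemma 5.2. That is, if $s=S|(j-1)$, then $S_j$ is the least $k\le m$ for which $F_{sk}$ is accepted, or $1$ if there is none. For fixed $P$ and $j$ and large $m$, we have $S|j=\sigma|j$ as soon as a fixed finite collection of tests is correct. Hence

$$P^m(S|j\ne\sigma|j)\to0\quad\text{as }m\to\infty.\tag{5.2}$$

Put $b=\lfloor N/m\rfloor$. Let $m=m_N\to\infty$ so slowly that $m^mb^{-1/2}\to0$ and, for all large $N$, $N\ge n_s$ for every $s\in\{1,\ldots,m\}^m$. Compute $S$ on each of $b$ disjoint blocks of size $m$, and let $\hat w_s$ be the fraction of blocks that give the value $s$. Define

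$$A_N(Q)=\sum_s\hat w_s\,r(T_{N,s},\tau_N(Q)),$$

where each $T_{N,s}$ uses the entire sample. Since $A_N$ is continuous in $Q$, we can choose $\hat P_N$ from a countable $\Pi$-dense set with $A_N(\hat P_N)<\inf_QA_N(Q)+1/N$. The weights sum to one, so the triangle inequality gives

$$r(\tau_N(\hat P_N),\tau_N(P))\le A_N(\hat P_N)+A_N(P)\le2A_N(P)+1/N.\tag{5.3}$$

The weights and the $T_{N,s}$ depend on the same data, but the weights are nearly deterministic. With $w_s=P^m(S=s)$ we have $E_P|\hat w_s-w_s|\le b^{-1/2}$. Using $r\le1$ and (5.1), we find for fixed $j$ and large $N$ that

$$E_PA_N(P)\le\sum_sw_sR_N(T_{N,s},P)+m^mb^{-1/2}\le\frac1j+P^m(S|j\ne\sigma|j)+m^mb^{-1/2}.$$

By (5.2), $\limsup_NE_PA_N(P)\le1/j$ for every $j$. Now (5.3) shows that $\tau_N(\hat P_N)$ is consistent at $P$. $\square$

## 6. Proof of Theorem 1.3.

LEMMA 6.1. *For $k,N\ge1$, let $C_{Nk}$ be a subset of $\mathscr P$ that depends measurably on $X_1,\ldots,X_N$ and has countably many possible values. Suppose that $P^N(P\in C_{Nk})\to1$ for all $k$ and $P$. Then some estimator $\hat P_N$ with countably many values satisfies $P^N(\hat P_N\in C_{Nk})\to1$ for all $k$ and $P$.*

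PROOF. Take the largest $l\le N$ for which $C_{N1}\cap\cdots\cap C_{Nl}$ is nonempty, the intersection being $\mathscr P$ if $l=0$. There are countably many possible intersections. Fix a point in each nonempty one, and let $\hat P_N$ be the point of the intersection obtained. For fixed $k$, the first $k$ sets all contain $P$ with probability tending to one. On that event $l\ge k$, once $N\ge k$. $\square$

PROOF OF THEOREM 1.3. Consider one of the sequences. By separability we may assume, after doubling $\delta_N$, that $\tilde P_N$ takes countably many values. For positive integers $m,n,l$ and rational $a>0$, define the $p$-closed sets

$$F_{mn}=\{Q:r(\tau_M(Q),\tau_{M'}(Q))\le1/m\text{ for all }M,M'\ge n\},$$

$$G_{al}=\{Q:r(\tau_M(Q),\tau_{M'}(Q))\le lM^{-a}\text{ for all }M'\ge M\ge1\}.$$

The sets $F_{mn}$ are those used in Lemma 4.2 of PvZ.

Let $B_N=\{Q:p(Q,\tilde P_N)\le\delta_N\}$. For each of the closed sets $F$ above, let $C_N(F)=F$ if $F$ meets $B_N$, and $C_N(F)=\mathscr P$ otherwise. With probability tending to one, $P\in B_N$. If $P\in F$, this implies $C_N(F)=F$. If $P\notin F$, then $p(P,F)>0$, and it implies $C_N(F)=\mathscr P$ for large $N$. In both cases $P\in C_N(F)$.

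Apply Lemma 6.1 to all the sets $B_N$ and $C_N(F)$, for all the given sequences. For each sequence, the resulting estimator satisfies $P^N(p(\hat P_N,P)\le2\delta_N)\to1$ and

$$P^N(\hat P_N\in F)\to1\quad\text{whenever }F\text{ is one of the sets }F_{mn},G_{al}\text{ and }P\in F.\tag{6.1}$$

Suppose that $\tau_N(P)$ converges, and fix $m$. Then $P\in F_{mn}$ for some $n$. On the event $\hat P_N\in F_{mn}$,

$$\sup_Mr(\tau_M(\hat P_N),\tau_M(P))\le\frac2m+\max_{M\le n}r(\tau_M(\hat P_N),\tau_M(P)).$$

The maximum tends to zero in probability by (i). As $m$ is arbitrary, (1.6) follows from (6.1).

Under the additional assumptions, $P\in G_{al}$ for some $l$. By completeness, $\tau(Q)$ exists for all $Q\in G_{al}$, and $r(\tau_N(Q),\tau(Q))\le lN^{-a}$ on that set. By (6.1) and (1.6), with probability tending to one, $\hat P_N\in G_{al}$ and (1.7) applies to $Q=\hat P_N$. Hence, with probability tending to one,

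$$r(\tau_N(\hat P_N),\tau_N(P))\le2lN^{-a}+2L\delta_N.$$

This proves (1.8). $\square$

PROOF OF COROLLARY 2.1. We verify the assumptions of Theorem 1.3 for a root. Apply Lemma 5.1 to the functions $f(\hat\theta_n)$, where $n\ge1$ and $f$ ranges over a countable convergence determining class of continuous functions bounded by $1$. Put

$$p(P,Q)=|\theta(P)-\theta(Q)|+\|v(P)-v(Q)\|.$$

This pseudometric is separable, since it is induced by a map into a separable normed space. Convergence in $p$ implies convergence of $\theta$ and weak convergence of the law of each $\hat\theta_n$. Hence each $\tau_N$ is continuous.

With probability tending to one, $(\hat\theta_N,V_N)$ is within $\gamma_N=a_N^{-1/2}+\eta_N$ of $(\theta(P),v(P))$. Let $\tilde P_N$ be the first member $Q$ of a countable dense set for which $(\theta(Q),v(Q))$ is within $2\gamma_N$ of $(\hat\theta_N,V_N)$, or a fixed point if there is none. Then (ii) holds with $\delta_N=3\gamma_N$.

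For a statistic, use the functions $f(Y_n)$ and omit $\theta$. A countable convergence determining class exists on every separable metric space. $\square$

## 7. Proof of Theorem 1.4.

Let $\mathbb N=\{0,1,\ldots\}$, and let $\Sigma$ be the set of finite sequences in $\mathbb N$. A *tree* is a set $\Gamma\subset\Sigma$ closed under taking initial segments. A *branch* of $\Gamma$ is a $y=(y_0,y_1,\ldots)\in\mathbb N^{\mathbb N}$ with $y|n=(y_0,\ldots,y_{n-1})\in\Gamma$ for all $n$. We regard subsets of $\Sigma$ as points of the product space $\{0,1\}^\Sigma$, and write $e(k)\in\{0,1\}$ for the parity of $k$.

The next lemma is a variant of the classical fact that the only branch of a tree can be of arbitrarily high hyperarithmetic complexity relative to the tree. For an earlier theorem excluding a Borel solution to a problem about convergence in probability, see Blackwell (1980).

LEMMA 7.1. *For every Borel function $\beta:\{0,1\}^\Sigma\times\Sigma\to\{0,1\}$ there is a tree $\Gamma$ with exactly one branch $y$, and this branch satisfies*

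$$e(y_n)=1-\beta(\Gamma,y|n)\quad\text{for all }n.\tag{7.1}$$

PROOF. Write $\mathscr C=\{0,1\}^{\mathbb N}$. We use two facts about a Polish space $Z$ [Kechris (1995), Theorems 22.3 and 13.7]:

- For each countable ordinal $\xi\ge1$, there is a Borel set $U\subset\mathscr C\times Z$ whose sections $U_x$ include all subsets of $Z$ of the additive Borel class $\mathbf\Sigma^0_\xi$.
- Every Borel subset of $Z$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.

Choose $\xi$ such that $\{\beta=1\}$ is of class $\mathbf\Sigma^0_\xi$, and take $U$ for $Z=\mathscr C\times\Sigma$. Define the Borel map $g:\mathscr C\to\{0,1\}^\Sigma$ by

$$g(x)(s)=\begin{cases}0,&\text{if }(x,s)\in U_x,\\1,&\text{otherwise.}\end{cases}$$

Its graph is Borel. Hence there are a closed set $W\subset\mathbb N^{\mathbb N}$ and a continuous bijection $w\mapsto(u(w),v(w))$ from $W$ onto this graph.

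For $y\in\mathbb N^{\mathbb N}$ put $w(y)=(\lfloor y_n/2\rfloor)_{n\ge0}$. Let $C$ be the set of pairs $(x,y)$ such that

$$w(y)\in W,\qquad u(w(y))=x,\qquad e(y_n)=v(w(y))(y|n)\ \text{ for all }n.$$

This set is closed. For each $x$ there is exactly one $w\in W$ with $u(w)=x$, and it has $v(w)=g(x)$. The recursion $y_n=2w_n+g(x)(y|n)$ then gives the only $y$ with $(x,y)\in C$.

Define the tree

$$\Gamma_x=\{y|n:\ n\ge0,\ (x',y)\in C\text{ for some }x'\text{ with }x'|n=x|n\}.$$

Since $C$ is closed, $y$ is a branch of $\Gamma_x$ if and only if $(x,y)\in C$. So $\Gamma_x$ has exactly one branch, and along it $e(y_n)=g(x)(y|n)$.

Whether $s\in\Gamma_x$ depends only on the first $|s|$ coordinates of $x$, so $x\mapsto\Gamma_x$ is continuous. Therefore $\{(x,s):\beta(\Gamma_x,s)=1\}$ is of class $\mathbf\Sigma^0_\xi$, and it equals $U_{x_0}$ for some $x_0$. By the definition of $g$, we have $g(x_0)(s)=1-\beta(\Gamma_{x_0},s)$ for all $s$. The tree $\Gamma_{x_0}$ satisfies (7.1). $\square$

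PROOF OF THEOREM 1.4. For a standard normal variable $Z$, let $\Lambda(h)$ be the law of

$$Z\,1\{|Z+h|>1\}-h\,1\{|Z+h|\le1\}.$$

By (1.9), $\tau_N^c(\theta)=\Lambda(N^{1/2}(\theta-c_N))$. The map $\Lambda$ is continuous and tends to $\mathscr N(0,1)$ as $|h|\to\infty$. The only atom of $\Lambda(h)$ is at $-h$, so $d=r(\Lambda(0),\Lambda(1))>0$. Choose $0<\eta\le1/2$ such that

$$r(\Lambda(h),\Lambda(e))\le d/4\quad\text{for }|h-e|<\eta,\ e=0,1.\tag{7.2}$$

Enumerate $\Sigma$ so that each sequence comes after its proper initial segments, and let $i(s)$ be the position of $s$. We construct open intervals $J_s$, starting from $J_\emptyset=(0,1)$.

When the turn of $s$ comes, let $\gamma_s$ be the midpoint of $J_s$. Choose an integer $N_s$ that exceeds all earlier choices and is so large that

$$N_s^{1/2}|\theta-\gamma_s|\ge i(s)+2\quad\text{for }\theta\notin J_s.\tag{7.3}$$

Then choose disjoint nonempty open intervals $J_{sk}$, $k\in\mathbb N$, such that

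$$|N_s^{1/2}(\theta-\gamma_s)-e(k)|<\eta\quad\text{for }\theta\in J_{sk}.\tag{7.4}$$

Their closures lie in $J_s$, and their lengths are at most $N_s^{-1/2}$. Thus for every $y\in\mathbb N^{\mathbb N}$ the intervals $J_{y|n}$ have exactly one common point $\theta_y$. Two intervals $J_s$ and $J_t$ meet only if one of $s,t$ is an initial segment of the other.

For $\Gamma\subset\Sigma$, put $c_N^\Gamma=\gamma_s$ if $N=N_s$ for some $s\in\Gamma$, and $c_N^\Gamma=N$ otherwise. Let $\beta(\Gamma,s)=0$ if

$$P_{\gamma_s}^{N_s}\Big(r\big(\Psi_{N_s}(c^\Gamma,X_1,\ldots,X_{N_s}),\Lambda(0)\big)<d/2\Big)\ge\frac12,$$

and $\beta(\Gamma,s)=1$ otherwise. The map $\Gamma\mapsto c^\Gamma$ is continuous, so $\beta$ is Borel by Fubini's theorem. Take $\Gamma$ and $y$ from Lemma 7.1, and put $c=c^\Gamma$ and $\theta^*=\theta_y$.

Let $\theta\ne\theta^*$. If $\theta$ belonged to $J_s$ for infinitely many $s\in\Gamma$, these $s$ would determine a branch. That branch would be $y$, which gives $\theta=\theta^*$. So there are only finitely many such $s$, and (7.3) yields $N^{1/2}|\theta-c_N|\to\infty$. Consequently $\tau_N^c(\theta)\to\mathscr N(0,1)$, and $\tau_N^c(\bar X_N)$ has the same limit in probability. This proves (a).

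With probability tending to one, the pretest in (b) returns $\bar X_N$ under $\theta\ne\theta^*$ and returns $\theta^*$ under $\theta^*$. This proves (b).

For (c), fix $n$ and put $s=y|n$, $N=N_s$ and $h=N^{1/2}(\theta^*-\gamma_s)$. By (7.4), $|h-e(y_n)|<\eta$. By (7.1) and the definition of $\beta$, the event

$$E=\big\{r\big(\Psi_N(c,X_1,\ldots,X_N),\Lambda(e(y_n))\big)\ge d/2\big\}$$

has probability at least $1/2$ under $P_{\gamma_s}^N$, whichever value $\beta(\Gamma,s)$ takes. By (7.2), the rule misses $\tau_N^c(\theta^*)=\Lambda(h)$ by at least $d/4$ on $E$.

Finally, $|h|\le3/2$, and the Cauchy–Schwarz inequality gives

$$\tfrac14\le P_{\gamma_s}^N(E)^2\le \exp(h^2)\,P_{\theta^*}^N(E)\le \exp(9/4)\,P_{\theta^*}^N(E).$$

This holds for the infinitely many sample sizes $N_{y|n}$, so the rule is not consistent at $\theta^*$. $\square$

## REFERENCES

ANDREWS, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica* **68** 399–405.

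BERAN, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* **49** 1–24.

BICKEL, P. J., GÖTZE, F. and VAN ZWET, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statist. Sinica* **7** 1–31.

BLACKWELL, D. (1980). There are no Borel SPLIFs. *Ann. Probab.* **8** 1189–1190.

BOEKEN, P., SKAPINAKIS, E., GENIN, K. and MOOIJ, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

DEMBO, A. and PERES, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

FANG, Z. and SANTOS, A. (2019). Inference on directionally differentiable functions. *Rev. Econom. Stud.* **86** 377–412.

GALE, D. and STEWART, F. M. (1953). Infinite games with perfect information. In *Contributions to the Theory of Games* **2** 245–266. Princeton Univ. Press.

KECHRIS, A. S. (1995). *Classical Descriptive Set Theory*. Springer, New York.

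KECHRIS, A. S. and LOUVEAU, A. (1990). A classification of Baire class 1 functions. *Trans. Amer. Math. Soc.* **318** 209–236.

LE CAM, L. and SCHWARTZ, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31** 140–150.

LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

POLITIS, D. N. and ROMANO, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22** 2031–2050.

PUTTER, H. and VAN ZWET, W. R. (1996). Resampling: consistency of substitution estimators. *Ann. Statist.* **24** 2297–2318.

SAMWORTH, R. (2003). A note on methods of restoring consistency to the bootstrap. *Biometrika* **90** 985–990.

SAZONOV, V. V. (1968). On the multi-dimensional central limit theorem. *Sankhyā Ser. A* **30** 181–204.

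TUVAANDORJ, P. (2026). Bootstrap likelihood ratio tests: quotient geometry and conditional inference. arXiv:2611.37598.

WU, C. and SANTHANAM, N. (2020). Prediction with eventual almost sure guarantees. arXiv:2001.03710.
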